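# Abelian Group Codes for Pauli Channels: Sharp Worst-Case Loss for Large Primes and a Heralded Qubit Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizer codes are the Abelian group codes of quantum communication. We determine how much rate they can lose on Pauli channels acting on qudits of prime dimension, in the worst case over all primes. After division by the logarithm of the input dimension, the pairs (stabilizer capacity, quantum capacity) have as their closure the triangle $0\le s\le q\le(1+s)/2$. For every prime $p$, we construct a Pauli channel on one $p$-dimensional qudit with quantum capacity at least $\frac12\log_2p-5$, on which stabilizer codes of any length have no better fidelity than with no channel at all. The same holds for adaptive stabilizer protocols with two-way classical communication and postselection. A second construction covers every dimension, including two. It gives independent heralded Pauli noise with zero stabilizer-code capacity and positive quantum capacity. The heralding can be removed by using three qubits per channel use.

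## I. Introduction

This paper concerns the rate that is lost when a code for a quantum channel must have an Abelian group structure.

For classical messages, this loss has a long history. Linear codes achieve the capacity of symmetric channels over finite fields [1], but not that of general channels [2]. Over other Abelian groups, the subgroups of the alphabet impose further rate constraints, which were studied by Como and Fagnani [3] and by Sahebi and Pradhan [4]. Pang, Pradhan and Mahdavifar [5] extended this analysis to classical-quantum channels and to the one-shot regime. An alphabet of prime size has no nontrivial proper subgroup. In that case their bounds for linear codes agree with those for unstructured codes with uniform inputs. Thus the group structure costs nothing when the alphabet is prime and the channel is symmetric.

For quantum messages, the corresponding codes are the stabilizer codes [6], [7], and the corresponding symmetric channels are the Pauli channels. Random stabilizer codes achieve the hashing bound [8], and degenerate ones can exceed it [9]. Hamada [10] studied the best rate of stabilizer codes on Pauli channels of prime dimension in terms of a regularized coherent information. Tomamichel [11] proved a strong converse for this class of codes and noted that its optimal rate need not be the quantum capacity; see also [12]. Non-stabilizer inputs have recently improved the best known thresholds of several qubit channels [13]–[15]. To our knowledge, the largest possible loss has not been determined.

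Our contributions are the following. For cyclic alphabets, we construct a Pauli channel of dimension $d$ that carries about $\frac12\log d$ qubits per use (Theorem 1). On this channel, stabilizer codes and two-way stabilizer protocols cannot exceed the fidelity of an unentangled state (Theorem 2). This leads to the exact region of normalized stabilizer and quantum capacities, taken over all primes (Theorem 5).

That construction does not apply to qubits. We therefore give a second one, in which the receiver is told which of three kinds of noise acted on each qudit (Theorems 3, 4 and 6). It works over every nontrivial Abelian group, and arbitrarily close to the erasure channel of erasure probability $1/2$. For qubits, a positive rate on this channel requires a linear number of non-Clifford gates in the encoding circuit (Corollary 1). Here we prove only that the quantum capacity is positive, with no useful numerical bound. We do not settle the case of unheralded noise on a single qubit, such as the depolarizing channel.

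Two technical ideas are used. The first is to multiply the commutation form of the error group by a unit. This is a known symmetry of the stabilizer formalism, implemented by a Galois automorphism [16], [17]. We show that it can turn an entanglement-breaking channel into one of large capacity, using a comb code in the spirit of [18].

The second idea exploits the fact that decoding a stabilizer code is a classical problem. It therefore obeys the classical comparison with erasure channels [19], which we combine with the cleaning lemma [20], [21]. General codes escape this comparison. We prove this using the logarithmic singularity of the entropy [22], [23], applied to a generic state in a tensor power of the orthogonal complement of a Bell state.

Section II gives the definitions, and Section III introduces conjugate channels. Sections IV and V contain the achievability and converse results for the two constructions. Section VI characterizes the asymptotic loss, and Section VII gives examples.

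## II. Preliminaries

### A. Channel Model

Logarithms are to base 2 unless indicated. For a finite Abelian group $G$ of order $d$, let $\mathcal H_G$ have orthonormal basis $\{|y\rangle:y\in G\}$, and let $V_G=G\times\widehat G$. The *Weyl operators* are
$$W_{(x,\chi)}|y\rangle=\chi(y)|y+x\rangle .$$
They satisfy $\operatorname{tr}W_u^\dagger W_v=d\,\delta_{uv}$ and $W_uW_v=[u,v]W_vW_u$, where $[\cdot,\cdot]$ is a nondegenerate bicharacter. For a subgroup $U\le V_G$, put
$$U^\perp=\{v:[u,v]=1\text{ for all }u\in U\},$$
so that $|U||U^\perp|=d^2$. For $G=\mathbb Z_d$ we write $W_{(x,z)}|y\rangle=\omega^{zy}|y+x\rangle$, where $\omega=e^{2\pi i/d}$.

A distribution $P$ on $V_G$ defines the *Pauli channel*
$$\mathcal N_P(\rho)=\sum_vP(v)W_v\rho W_v^\dagger .$$
A *heralded* Pauli channel is defined by a joint distribution $P(f,v)$, and it also gives the flag $f$ to the receiver. Different channel uses are independent.

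### B. Group Codes

A *stabilizer group* is a finite Abelian group of scalar multiples of Weyl operators that contains no scalar other than $I$. Its average $\Pi$ is a *stabilizer projector*. A *stabilizer code* of length $n$ is the range of such a projector on $\mathcal H_{G^n}$.

The labels of the group form a subgroup $S\le V_G^n$ that is *isotropic*, meaning $S\le S^\perp$. The code has dimension $K=d^n/|S|$, and $|S^\perp/S|=K^2$. Every isotropic subgroup occurs: rescale its Weyl operators so that they fix a common eigenvector.

### C. Definition of Achievability

An $(n,K)$ code is any $K$-dimensional subspace of $\mathcal H_{G^n}$. Half of the maximally entangled state $\Phi_K$ is encoded in it and sent through the channel. The *fidelity* $F$ of the code is the largest value of $\operatorname{tr}\Phi_K\rho$, where $\rho$ ranges over the states produced by arbitrary decoding channels. The value $1/K$ is attainable by a product state.

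A rate $R$ is achievable if there are codes with $\liminf n^{-1}\log K\ge R$ and $F\to1$. The supremum of achievable rates is the quantum capacity $Q$. Restricting to stabilizer codes gives the *stabilizer capacity* $Q_{\rm st}$.

The following standard formula is proved in Appendix A.

**Lemma 1.** *Let $P(f,e)$ be the joint law of the flags and the error on a whole block, with error group $V$. A stabilizer code with label group $S$ has fidelity*
$$F(S,P)=\sum_f\ \sum_{C\in V/S^\perp}\ \max_{e\in C}P(f,e+S).\tag{1}$$

We also consider interactive schemes.

**Definition 1.** A *stabilizer protocol* between two parties has finitely many steps. In each step one party does one of the following:

1. appends a register $\mathcal H_{G'}$ in the state $|0\rangle$, for any finite Abelian group $G'$;
2. applies to its own registers a Clifford unitary, that is, one that conjugates Weyl operators to multiples of Weyl operators;
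3. performs on its own registers a projective measurement consisting of stabilizer projectors, and announces the outcome;
4. sends a register through the channel.

Each step may depend arbitrarily on the *transcript*, which consists of shared randomness and all earlier outcomes. At the end, the parties each name a register over the same group of order $K$, and all other registers are discarded.

### D. Capacity Bounds

Let $H$ denote entropy and let $\mathcal N^c$ be a complementary channel. The coherent information is $I_c(\rho,\mathcal N)=H(\mathcal N(\rho))-H(\mathcal N^c(\rho))$. We use three known bounds:
$$Q(\mathcal N)\ge n^{-1}I_c(\rho,\mathcal N^{\otimes n})\quad\text{for all }n,\rho,\tag{2}$$
$$Q(\mathcal N_P)\le\log d-\tfrac12H(P),\tag{3}$$
$$Q_{\rm st}(\mathcal N_P)\ge\log d-H(P)\quad\text{if }G=\mathbb Z_p^k,\ p\text{ prime}.\tag{4}$$

Inequality (2) is the quantum coding theorem [24]. The right side of (3) is half the entanglement-assisted classical capacity [25], whose optimal input is maximally mixed by concavity and Weyl covariance.

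Inequality (4) is the hashing bound [8], [10]. Indeed, for a uniformly random isotropic subspace $S$ of given size, each nonzero vector lies in $S^\perp$ with probability at most $1/|S|$. So a typical error is identified with high probability by its coset of $S^\perp$ once $|S|\ge2^{n(H(P)+\delta)}$.

## III. Conjugate Channels

### A. Rescaling the Phase Errors

Let $G=\mathbb Z_d^k$ and let $t$ be coprime to $d$. The *conjugate* of a distribution $P$ on $V_G$ is
$$P^{(t)}(x,z)=P(x,tz).$$

**Lemma 2.** *For all $n$ and $K$, the $(n,K)$ stabilizer codes attain the same fidelities on $\mathcal N_P$ and on $\mathcal N_{P^{(t)}}$. In particular, the two channels have the same stabilizer capacity.*

*Proof.* The map $\tau(x,z)=(x,tz)$ is an automorphism of $V_G^n$, and $[\tau u,\tau v]=[u,v]^t$. It therefore permutes the isotropic subgroups, and $(\tau S)^\perp=\tau(S^\perp)$. It carries errors with law $P^{(t)}$ to errors with law $P$. Now apply (1). ∎

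### B. A Measure-and-Prepare Channel and Its Conjugate

Let $G=\mathbb Z_d$. Fix $L\ge1$ such that $m=2L-1$ is at most $d$ and coprime to $d$. Put
$$|\alpha\rangle=\frac1{\sqrt L}\sum_{y=0}^{L-1}|y\rangle,\qquad A(v)=\langle\alpha|W_v|\alpha\rangle,\qquad P_0(v)=\frac{|A(v)|^2}{d}.$$

**Lemma 3.** *$P_0$ is a probability distribution, and $\mathcal N_{P_0}$ is a measure-and-prepare channel. If $(x,z)\sim P_0$, then $x\in\{-(L-1),\dots,L-1\}$ and*
$$\mathbb E\,\omega^{jz}=(1-|j|/L)^2\qquad\text{for }|j|<L.\tag{5}$$

*Proof.* We have $|\alpha\rangle\langle\alpha|=d^{-1}\sum_v\overline{A(v)}W_v$ and $W_u^\dagger W_vW_u=[v,u]W_v$. Therefore
$$\sum_vP_0(v)[v,u]=\frac1d\sum_v\overline{A(v)}\,\langle\alpha|W_u^\dagger W_vW_u|\alpha\rangle=|A(u)|^2.$$
Taking $u=0$ shows that $P_0$ is a distribution, and taking $u=(j,0)$ gives (5). The restriction on $x$ follows from the support of $\alpha$. The identity also gives $\mathcal N_{P_0}(W_u)=|A(u)|^2W_u$.

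Put $|\alpha_v\rangle=W_v|\alpha\rangle$, and consider the measure-and-prepare channel
$$\rho\mapsto \frac1d\sum_v\langle\alpha_v|\rho|\alpha_v\rangle\,|\alpha_v\rangle\langle\alpha_v|.$$
It sends $W_u$ to
$$\frac{A(u)}{d^2}\sum_{v,w}[u,v][v,w]\,\overline{A(w)}\,W_w=|A(u)|^2W_u .$$
The two channels agree on a basis, so they are equal. ∎

**Definition 2.** $\mathcal N_{d,L}$ is the Pauli channel over $\mathbb Z_d$ with error law $P_0^{(m)}$.

## IV. One-shot Coding over Cyclic Groups

### A. Achievability

**Theorem 1.** *Let $1\le K\le L$, let $m=2L-1$ be coprime to $d$, and suppose $mK\le d$. Then $\mathcal N_{d,L}$ has a $(1,K)$ code with*
$$F\ge1-\frac{2K}{3L}.$$
*If $K=L$, then $Q(\mathcal N_{d,L})\ge\log K-4$. If $K=L\ge2$, then also $Q(\mathcal N_{d,L})>0$.*

*Remark 1.* The code is supported on an arithmetic progression that is not a coset of a subgroup when $K\ge2$. The shift errors move it to disjoint translates. The phase errors vary slowly along it.

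*Proof.* Encode $|j\rangle$ as $|jm\rangle$ for $0\le j<K$. The channel error has the form $(x,m^{-1}z)$ with $(x,z)\sim P_0$. It acts by
$$|jm\rangle\mapsto\omega^{jz}|jm+x\rangle .$$
The integers $jm+x$ with $0\le j<K$ and $|x|<L$ are $mK$ consecutive integers, so they are distinct modulo $d$. The decoder can therefore map $|jm+x\rangle$ to $|j\rangle|x\rangle$ and discard the second register. By (5), the resulting channel is
$$\Lambda:\ |j\rangle\langle j'|\mapsto T_{jj'}|j\rangle\langle j'|,\qquad T_{jj'}=(1-|j-j'|/L)^2.$$
The average of $|j-j'|$ is $(K^2-1)/(3K)$. Hence
$$F\ge K^{-2}\sum_{j,j'}T_{jj'}\ge1-\frac{2K}{3L}.$$

The state $(\mathrm{id}\otimes\Lambda)(\Phi_K)$ has matrix $T/K$ on the span of the vectors $|jj\rangle$. By (2),
$$Q(\mathcal N_{d,L})\ge I_c(I/K,\Lambda)=\log K-H(T/K).\tag{6}$$
This is positive when $K=L\ge2$, because then $T\ne I$. Appendix B shows that $H(T/K)<4$ when $K=L$. ∎

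### B. Converse

**Theorem 2.** *Let $\mathcal N_P$ be a measure-and-prepare Pauli channel over $\mathbb Z_d$, and let $t$ be coprime to $d$. The following hold for any number of uses of $\mathcal N_{P^{(t)}}$, and in particular of $\mathcal N_{d,L}$.*

*(a) Every stabilizer code of dimension $K$ has $F\le1/K$.*

*(b) The output $\rho$ of every stabilizer protocol satisfies $\operatorname{tr}\Phi_K\rho\le1/K$, even when conditioned on any transcript of positive probability.*

*Proof.* The output of a measure-and-prepare channel is separable from the reference system, and separable states have overlap at most $1/K$ with $\Phi_K$. Part (a) therefore follows from Lemma 2. Part (b) is proved in Appendix C. ∎

## V. Heralded Channels over Arbitrary Abelian Groups

Let $G$ have order $d\ge2$, and let $a,b,c\ge0$ sum to one. Define the heralded Pauli channel $\mathcal M_{a,b,c}$ as follows.

| Flag | Probability | Error | Output state |
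|---|---|---|---|
| 0 | $a$ | none | $\rho$ |
| 1 | $b$ | uniform on $V_G$ | $I/d$ |
| 2 | $c$ | uniform on $V_G\setminus\{0\}$ | $(dI-\rho)/(d^2-1)$ |

Flag 1 is an erasure. The last column shows that the channel depends only on $d$. The converse below thus holds for every choice of basis and of Abelian group of order $d$.

### A. Achievability

**Theorem 3.** *If $a>b$ and $2a+b^2>1$, then $Q(\mathcal M_{a,b,c})>0$.*

*Remark 2.* The input is a pure state mixed with a small amount of an orthogonal one. The receiver can detect the rare state whenever one designated pair of qudits arrives intact. The environment typically cannot do so unless an entire pair is erased.

*Proof.* We use the following expansion [22], [23]. For states $\tau_0,\tau_1$, as $\epsilon\downarrow0$,
$$H((1-\epsilon)\tau_0+\epsilon\tau_1)=H(\tau_0)+\xi\,\epsilon\log(1/\epsilon)+O(\epsilon),\tag{7}$$
where $\xi\in[0,1]$ is the weight of $\tau_1$ on the kernel of $\tau_0$. Indeed, by first-order perturbation theory, the nonzero eigenvalues of $\tau_0$ move by $O(\epsilon)$. The remaining eigenvalues are $\mu_j\epsilon+O(\epsilon^2)$, with $\sum_j\mu_j=\xi$.

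**Step 1: Good flag patterns.** Use the channel $2r$ times, and group the qudits into $r$ pairs. Call a pair *intact* if its flags are $(0,0)$, and *damaged* if neither flag is $0$. Call a flag pattern $f$ *good* if no pair has flags $(1,1)$ and there are at least as many intact pairs as damaged pairs.

Condition on the absence of $(1,1)$. The pairs remain independent. Each is intact with probability $a^2/(1-b^2)$ and damaged with probability $((1-a)^2-b^2)/(1-b^2)$. The first number is larger, because $2a+b^2>1$. The law of large numbers gives
$$\Pr(f\text{ is good})=(1-o(1))(1-b^2)^r.$$
Since $a>b$, we may fix $r$ such that
$$\Pr(f\text{ is good})>(1-a^2)^r.\tag{8}$$

**Step 2: The input.** Let $|\Phi\rangle=d^{-1/2}\sum_y|yy\rangle$, and let $\mathcal K$ be its orthogonal complement in the space of a pair. Let $E_f$ be the set of errors possible under $f$. We claim that some unit vector $\psi\in\mathcal K^{\otimes r}$ has the following property:
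$$\{W_e\psi:e\in E_f\}\text{ is linearly independent for every good }f.\tag{9}$$

First fix a good $f$. Match each damaged pair with a different intact pair. On each matched couple, take a maximally entangled vector of $\mathcal K\otimes\mathcal K$.

Suppose a linear combination $O$ of the errors on the damaged pair annihilates this vector. Then $O$ vanishes on $\mathcal K$, so $O=|\eta\rangle\langle\Phi|$ for some vector $\eta$. One qudit of the pair has flag 2. Its errors are traceless, so the partial trace of $O$ over that qudit is zero. Up to transposition and a nonzero factor, this partial trace is the coefficient matrix of $\eta$. Hence $O=0$.

Every unmatched pair has errors on at most one qudit. On such a pair take $(W_v\otimes I)|\Phi\rangle$ with $v\ne0$. This vector lies in $\mathcal K$. It is maximally entangled, so no nonzero operator on one qudit annihilates it.

Tensor products of independent families are independent. The product of the chosen vectors therefore satisfies (9) for this $f$. Consequently, some maximal minor of the matrix with columns $W_e\psi$ is a nonzero polynomial in $\psi\in\mathcal K^{\otimes r}$. The product of these polynomials over the finitely many good patterns is nonzero. This proves the claim.

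**Step 3: Coherent information.** Let $\phi=\Phi^{\otimes r}$ and
$$\rho_\epsilon=(1-\epsilon)|\psi\rangle\langle\psi|+\epsilon|\phi\rangle\langle\phi|.$$
The coherent information of a heralded channel is the average of the coherent informations conditioned on $f$. For each $f$, apply (7) to the receiver and to the environment, and call the coefficients $\xi_B(f)$ and $\xi_E(f)$. The constant terms cancel because $\psi$ is pure. Thus
$$I_c(\rho_\epsilon,\mathcal M_{a,b,c}^{\otimes2r})=\mathbb E[\xi_B-\xi_E]\,\epsilon\log(1/\epsilon)+O(\epsilon).$$

If some pair is intact, the outputs of $\psi$ and $\phi$ have orthogonal supports, so $\xi_B=1$. Hence $\mathbb E\xi_B\ge1-(1-a^2)^r$.

Given $f$, the environment has a basis indexed by $E_f$. Its state on input $\psi$ is the transpose of the Gram matrix of the vectors $W_e\psi/\sqrt{|E_f|}$. By (9), this matrix is invertible for good $f$, and then $\xi_E=0$. Hence $\mathbb E\xi_E\le1-\Pr(f\text{ is good})$.

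By (8), $\mathbb E[\xi_B-\xi_E]>0$. The coherent information is therefore positive for small $\epsilon$, and (2) completes the proof. ∎

### B. Converse

Let $\Delta$ denote complete dephasing in the standard basis of a register $\mathcal H_{G'}$, where $G'$ is any finite Abelian group, possibly trivial. The next theorem is proved in Appendix D.

**Theorem 4.** *Suppose $a+c/(d^2-1)\le1/2$. Every stabilizer code of dimension $K$ for $\mathcal M_{a,b,c}^{\otimes n}\otimes\Delta$ satisfies*
$$F^2\le\min\left\{\frac{1+K^{-2}}2,\ \ K^{-1/2}+\exp\Big(-\frac{(\log_dK)^2}{8n}\Big)\right\}.$$

**Corollary 1.** *Let $d=2$ and $a+c/3\le1/2$. Suppose $k$ qubits are encoded for $\mathcal M_{a,b,c}^{\otimes n}$ by a circuit of Clifford gates and $t$ arbitrary single-qubit gates. The circuit may use ancillas in the state $|0\rangle$ and may discard qubits. Then, for every decoder,*
$$F\le4^t\big(2^{-k/2}+e^{-k^2/(8n)}\big)^{1/2}.$$
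*In particular, a fixed positive rate and a fixed positive fidelity require $t=\Omega(n)$.*

*Proof.* Giving the discarded qubits to the receiver through $\Delta$ can only help. Expand each of the $t$ gates in the Pauli basis. The encoded half of $\Phi_{2^k}$, together with its reference, becomes
$$\Psi=\sum_{j=1}^{4^t}c_j\Psi_j,\qquad\sum_j|c_j|^2=1.$$
Each $\Psi_j$ is produced by a Clifford circuit, so it is maximally entangled between the reference and a stabilizer code. By Cauchy–Schwarz, $|\Psi\rangle\langle\Psi|\le\sum_j|\Psi_j\rangle\langle\Psi_j|$. Apply Theorem 4 to each term. ∎

## VI. Group Coding in the Asymptotic Regime

### A. The Worst Case over Prime Alphabets

We now state the main result.

**Theorem 5.**

*(a) For every prime $p$, every Pauli channel over $G=\mathbb Z_p^k$ satisfies*
$$Q_{\rm st}\le Q\le\tfrac12\big(\log|G|+Q_{\rm st}\big).$$

*(b) For every prime $p$, some Pauli channel over $\mathbb Z_p$ has*
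$$Q_{\rm st}=0,\qquad Q\ge\tfrac12\log p-5,$$
*and satisfies both conclusions of Theorem 2.*

*(c) As $p$, $k$ and the channel in (a) vary, the closure of the set of pairs $(Q_{\rm st},Q)/\log|G|$ is*
$$\{(s,q):0\le s\le q\le(1+s)/2\}.$$

*Remark 3.* The largest value of $Q-Q_{\rm st}$ over Pauli channels on $\mathbb Z_p$ is thus $\frac12\log p$, to within five qubits. Unlike the losses in [3]–[5], this one is not caused by a subgroup of the input alphabet.

*Proof.* Part (a) follows by eliminating $H(P)$ between (3) and (4).

For (b), take $\mathcal N_{p,L}$ with $K=L=\lfloor\sqrt{p/2}\rfloor$. Then $m<p$ and $mK\le p$, so Theorems 1 and 2 apply. If $p\ge24$, then $K\ge\sqrt p/2$, and hence $Q\ge\frac12\log p-5$. For smaller $p$ the bound is negative.

For (c), the containment in the triangle is part (a). For the reverse containment, let $\mathcal D$ be the completely depolarizing channel. With $L$ as in (b), consider
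$$\mathcal N=\mathcal N_{p,L}^{\otimes i}\otimes\mathrm{id}^{\otimes j}\otimes\mathcal D^{\otimes l},\qquad k=i+j+l.$$

Conjugation fixes $\mathrm{id}$ and $\mathcal D$. By Lemma 2, we may replace $\mathcal N_{p,L}$ by $\mathcal N_{P_0}$ when computing $Q_{\rm st}$. All the noisy factors are then measure-and-prepare channels. After $n$ uses and any decoder, the state is a mixture of pure states of Schmidt rank at most $p^{jn}$. Hence $F\le p^{jn}/K$. The noiseless factors attain the corresponding rate, so $Q_{\rm st}(\mathcal N)=j\log p$.

By (4) and part (b), the error law of $\mathcal N_{p,L}$ has entropy at least $\log p$. That of $\mathcal D$ has entropy $2\log p$. Part (b) and (3) now give
$$(j+i/2)\log p-5i\le Q(\mathcal N)\le(j+i/2)\log p.$$
As $p\to\infty$, the normalized pair tends to
$$\tfrac ik\,(0,\tfrac12)+\tfrac jk\,(1,1)+\tfrac lk\,(0,0).$$
Such points are dense in the triangle. ∎

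### B. Small Alphabets

**Theorem 6.**

*(a) Let $G$ be any nontrivial finite Abelian group and let $0<c\le1/5$. Put $a=\frac12-\frac c3$ and $b=\frac12-\frac{2c}3$. Then the heralded channel $\mathcal M_{a,b,c}$ has $Q_{\rm st}=0<Q$.*

*(b) For every prime $p$, there is an unheralded Pauli channel over $\mathbb Z_p^k$ with $Q_{\rm st}=0<Q$. One may take $k=3$ for $p=2$, $k=2$ for $p\in\{3,5\}$, and $k=1$ for $p\ge7$.*

*Proof.* In (a), we have $a>b$. The quantity $2a+b^2$ decreases with $c$ and equals $901/900$ at $c=1/5$. Theorem 3 therefore gives $Q>0$. Also $a+c/(d^2-1)\le1/2$, so Theorem 4 gives $Q_{\rm st}=0$.

For (b) with $p\ge7$, apply Theorems 1 and 2 with $K=L=2$.

For the other primes, put $G=\mathbb Z_p$. Let $G'=\mathbb Z_p$ if $p\in\{3,5\}$, and $G'=\mathbb Z_2^2$ if $p=2$. Choose distinct elements $g_0,g_1,g_2\in G'$. Define a channel over $G\times G'$ by applying $\mathcal M_{a,b,c}\otimes\Delta$, shifting the second register by $g_f$, and forgetting the flag $f$.

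This is an unheralded Pauli channel. It is obtained by processing the output of $\mathcal M_{a,b,c}\otimes\Delta$, so Theorem 4 gives $Q_{\rm st}=0$. With input $|0\rangle$ on the second register it reproduces $\mathcal M_{a,b,c}$, so $Q>0$. ∎

## VII. Examples

*Example 1.* Let $d\ge7$ be coprime to 3, for instance $d=7$ or $d=8$. Taking $L=2$ gives the error law
$$P(0,z)=\frac{\cos^2(3\pi z/d)}d,\qquad P(\pm1,z)=\frac1{4d}\qquad(z\in\mathbb Z_d).$$
Replacing $3\pi$ by $\pi$ gives a measure-and-prepare channel, so Theorem 2 applies. On the other hand, (6) for the span of $|0\rangle$ and $|3\rangle$ gives $Q\ge1-h_b(3/8)>0.045$, where $h_b$ is the binary entropy.

*Example 2.* For a prime $p>200$, let $K=\lfloor\sqrt{p/200}\rfloor$ and $L=100K$. A single use of $\mathcal N_{p,L}$ carries a $K$-dimensional system with fidelity above $0.99$. No stabilizer protocol exceeds $1/K$ with any number of uses.

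*Example 3.* Suppose each qubit independently arrives intact with probability $0.45$, is erased with probability $0.40$, and suffers a uniformly chosen error from $\{X,Y,Z\}$ with probability $0.15$. The receiver learns which of these three cases occurred. Every stabilizer code that encodes at least one qubit has $F\le\sqrt{5/8}<0.8$, whatever its length and decoder. The quantum capacity is nevertheless positive.

## References

[1] R. L. Dobrushin, "Asymptotic optimality of group and systematic codes for some channels," *Theory Probab. Appl.*, vol. 8, 1963.

[2] R. Ahlswede, "Group codes do not achieve Shannon's channel capacity for general discrete channels," *Ann. Math. Statist.*, vol. 42, 1971.

[3] G. Como and F. Fagnani, "The capacity of finite Abelian group codes over symmetric memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] A. G. Sahebi and S. S. Pradhan, "Abelian group codes for channel coding and source coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

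[5] J. Pang, S. S. Pradhan and H. Mahdavifar, "Abelian group codes for classical and classical-quantum channels: One-shot and asymptotic rate bounds," arXiv:2406.13243, 2024.

[6] D. Gottesman, "Stabilizer codes and quantum error correction," arXiv:quant-ph/9705052, 1997.

[7] A. R. Calderbank, E. M. Rains, P. W. Shor and N. J. A. Sloane, "Quantum error correction and orthogonal geometry," *Phys. Rev. Lett.*, vol. 78, 1997.

[8] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, "Mixed-state entanglement and quantum error correction," *Phys. Rev. A*, vol. 54, 1996.

[9] D. P. DiVincenzo, P. W. Shor and J. A. Smolin, "Quantum-channel capacity of very noisy channels," *Phys. Rev. A*, vol. 57, 1998.

[10] M. Hamada, "Information rates achievable with algebraic codes on quantum discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] M. Tomamichel, "A strong converse for stabilizer codes over Pauli channels via the blowing-up lemma," arXiv:2607.23450, 2026.

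[12] "The capacity of CSS and stabilizer codes over Pauli channels," arXiv:2612.20408, 2026.

[13] S. Bhalerao and F. Leditzky, "Improving quantum communication rates with permutation-invariant codes," arXiv:2508.09978, 2025.

[14] A. Agarwal, A. R. Kalra, S. Lee, D. Leung, L. Schaeffer, P. Sinha and G. Smith, "Enhanced quantum capacity thresholds from symmetry," arXiv:2605.09138, 2026.

[15] "Quantum capacity of qubit channels in Gaussian-land," arXiv:2612.35474, 2026.

[16] D. M. Appleby, I. Bengtsson and H. B. Dang, "Galois unitaries, mutually unbiased bases, and MUB-balanced states," *Quantum Inf. Comput.*, vol. 15, 2015.

[17] V. Obst, A. Heimendahl, T. Singal and D. Gross, "Wigner's theorem for stabilizer states and quantum designs," *J. Math. Phys.*, vol. 65, 2024.

[18] D. Gottesman, A. Kitaev and J. Preskill, "Encoding a qubit in an oscillator," *Phys. Rev. A*, vol. 64, 2001.

[19] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

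[20] S. Bravyi and B. Terhal, "A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes," *New J. Phys.*, vol. 11, 2009.

[21] B. Yoshida and I. L. Chuang, "Framework for classifying logical operators in stabilizer codes," *Phys. Rev. A*, vol. 81, 2010.

[22] V. Siddhu, "Entropic singularities give rise to quantum transmission," *Nature Commun.*, vol. 12, 2021.

[23] S. Singh and N. Datta, "Detecting positive quantum capacities of quantum channels," *npj Quantum Inf.*, vol. 8, 2022.

[24] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[25] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

## Appendix

### A. Proof of Lemma 1

Let $\Psi$ be maximally entangled between a reference $R$ and the code, and put $\Psi_e=(I\otimes W_e)\Psi$. The inner product
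$$\langle\Psi_e|\Psi_{e'}\rangle=K^{-1}\operatorname{tr}(\Pi W_e^\dagger W_{e'})$$
has modulus one if $e-e'\in S$, and is zero otherwise.

The projector $\Pi_C=W_e\Pi W_e^\dagger$ depends only on the coset $C=e+S^\perp$. Different cosets give orthogonal projectors. The $K^2$ cosets of $S$ inside $C$ therefore give an orthonormal basis of the range of $I_R\otimes\Pi_C$. It follows that the channel output is bounded above by
$$\sum_{f,C}\max_{e\in C}P(f,e+S)\ I_R\otimes|f\rangle\langle f|\otimes\Pi_C .$$
For any decoder $\mathcal R$,
$$\operatorname{tr}\Phi_K\big(I_R\otimes\mathcal R(|f\rangle\langle f|\otimes\Pi_C)\big)=K^{-1}\operatorname{tr}\Pi_C=1.$$
This proves the upper bound in (1). It is attained by measuring $f$ and $C$, and then applying $W_e^\dagger$ for a maximizing $e$. ∎

### B. The Entropy Bound in Theorem 1

Let $K=L$. The entropy of $T/K$ is at most the entropy of its diagonal $(w_l)$ in the Fourier basis of $\mathbb Z_K$. Combining the terms $j$ and $j-K$, we obtain
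$$w_l=\frac1K\sum_{|j|<K}\Big(1-\frac{|j|}K\Big)^3e^{2\pi ijl/K}=\frac1K\sum_{j=0}^{K-1}\Big(1-\frac{3j(K-j)}{K^2}\Big)e^{2\pi ijl/K}.$$
The function $j(K-j)$ on $\mathbb Z_K$ has cyclic second difference $-2+2K\delta_{j0}$. Its Fourier transform at $l\neq0$ is therefore $-K/(2\sin^2(\pi l/K))$. Thus
$$w_0=\frac{K^2+1}{2K^2}\ge\frac12,\qquad w_l=\frac3{2K^2\sin^2(\pi l/K)}\quad(l\ne0).$$
For $0<|l|\le K/2$, this gives
$$\frac3{2\pi^2l^2}\le w_l\le\frac3{8l^2}.$$
Since $w_0\ge1/2$, both $w_0\log(1/w_0)$ and $\sum_{l\ne0}w_l$ are at most $1/2$. Consequently
$$H(w)\le\frac12+\frac12\log\frac{2\pi^2}3+\frac32\sum_{l\ge2}\frac{\log l}{l^2}<0.5+1.36+2.04<4.\qquad∎$$

### C. Proof of Theorem 2(b)

**Step 1: All probabilities are rational.** Consider the nonnegative rational multiples of stabilizer projectors. This class is preserved by appending $|0\rangle\langle0|$ and by Clifford conjugation, which includes conjugation by a Weyl error.

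It is also preserved by $\rho\mapsto\Pi'\rho\Pi'$ for a stabilizer projector $\Pi'$. To see this, let $\Pi$ and $\Pi'$ have stabilizer groups $\mathcal S$ and $\mathcal S'$. Let $\mathcal S_0\le\mathcal S$ be the subgroup that commutes with $\mathcal S'$, and let $\Pi_0$ be its average. For $s\in\mathcal S$, the operator $\Pi's\Pi'$ equals $s\Pi'$ if $s\in\mathcal S_0$, and is zero otherwise. Hence
$$\Pi'\Pi\Pi'=\frac{|\mathcal S_0|}{|\mathcal S|}\,\Pi_0\Pi'.$$
Here $\Pi_0\Pi'$ is the average of the Abelian group $\mathcal S_0\mathcal S'$. It is zero if that group contains a scalar other than $I$, and is a stabilizer projector otherwise.

Fix the shared randomness, the measurement outcomes and the sequence $e$ of channel errors. Let $\rho_e$ be the resulting unnormalized state of all registers. It belongs to the class above. Since $\Phi_K\otimes I$ is a stabilizer projector, the two numbers
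$$\operatorname{tr}\rho_e,\qquad\operatorname{tr}(\Phi_K\otimes I)\rho_e\tag{10}$$
are rational.

**Step 2: The conjugate protocol.** Let $\mathbb F\subset\mathbb C$ be the field generated by all roots of unity. Choose an automorphism $\sigma$ of $\mathbb F$ with $\sigma(\omega)=\omega^t$. It commutes with complex conjugation. Applied entrywise to matrices over $\mathbb F$, it therefore preserves products, tensor products and adjoints. It fixes $|0\rangle\langle0|$ and $\Phi_K$, and it sends the channel error $W_{(x,z)}$ to $W_{(x,tz)}$.

Stabilizer projectors have entries in $\mathbb F$, because the elements of a stabilizer group have finite order. So $\sigma$ maps each measurement of the protocol to a projective measurement on the same registers.

A Clifford unitary $U$ conjugates each Weyl operator to a root of unity times a Weyl operator. Thus $\mathrm{Ad}_U$ preserves matrices over $\mathbb F$. The map $\sigma\circ\mathrm{Ad}_U\circ\sigma^{-1}$ is an $\mathbb F$-linear algebra automorphism that preserves adjoints. Its complex linear extension is therefore conjugation by a unitary on the same registers.

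Make these replacements in every step, and keep the same dependence on the transcript. The result is a protocol of local operations, classical communication and channel uses. With the same transcript and with errors $\tau e$, where $\tau(x,z)=(x,tz)$, its unnormalized state is $\sigma(\rho_e)$. The numbers (10) are rational, so they are unchanged.

**Step 3: Averaging.** If the errors $e$ have law $P^{(t)}$, then the errors $\tau e$ have law $P$. The conjugate protocol thus runs on the measure-and-prepare channel $\mathcal N_P$. Its state is separable between the parties for every transcript. Therefore
$$\mathbb E_e\operatorname{tr}(\Phi_K\otimes I)\rho_e\le K^{-1}\,\mathbb E_e\operatorname{tr}\rho_e,$$
which is the claimed conditional bound. ∎

### D. Proof of Theorem 4

Put $V=V_G^n\times V_{G'}$. The channel $\Delta$ applies an error uniform on $Z=\{0\}\times\widehat{G'}$, and $Z^\perp=Z$ in $V_{G'}$.

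Let $S\le V$ be the label group of the code. Let $X$ be uniform on $S^\perp$ and independent of the noise. Let $Y$ consist of the flags and $X+E$, where $E$ is the channel error. Formula (1) is the optimal probability of guessing the coset $X+S$ from $Y$. By Jensen's inequality,
$$F^2\le\mathbb E\sum_{\ell\in S^\perp/S}\Pr(X\in\ell\mid Y)^2.\tag{11}$$

**Step 1: One coordinate.** Let $X_i$ have an arbitrary law $\pi$ on $V_G$. Let $g$ be a real function with $\mathbb Eg(X_i)=0$ and variance $\nu$. We claim that the $i$th output $Y_i$, including its flag, satisfies
$$\mathbb E\big(\mathbb E[g(X_i)\mid Y_i]\big)^2\le\Big(a+\frac c{d^2-1}\Big)\nu\le\frac\nu2.\tag{12}$$
We may assume that $\pi$ is not a point mass. Flag 0 contributes $a\nu$, and flag 1 contributes nothing.

Under flag 2, the output $y$ has probability $(1-\pi_y)/(d^2-1)$, and the conditional mean is $-\pi_yg(y)/(1-\pi_y)$. The contribution is
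$$\frac c{d^2-1}\sum_y\pi_y\,\frac{\pi_yg(y)^2}{1-\pi_y}.$$
By Cauchy–Schwarz,
$$\pi_y^2g(y)^2=\Big(\sum_{x\ne y}\pi_xg(x)\Big)^2\le(1-\pi_y)\big(\nu-\pi_yg(y)^2\big).$$
This rearranges to $\pi_yg(y)^2\le(1-\pi_y)\nu$, which proves (12).

**Step 2: Replacement by erasures.** A channel that reveals $X_i$ with probability $1/2$, and otherwise erases it, gives exactly $\nu/2$ on the left of (12).

Replace the $n$ channels by such erasure channels, one at a time. At the $i$th replacement, condition on all other outputs. For each $\ell$, apply (12) to the centered version of
$$x\mapsto\Pr(X\in\ell\mid X_i=x,\ \text{other outputs}).$$
This shows that the right side of (11) does not decrease.

After all replacements, the set $J\subseteq\{1,\dots,n\}$ of erased coordinates is uniformly random. Put $U_J=V_G^J\times Z\le V$. Given the outputs, $X$ is uniform on a coset of $S^\perp\cap U_J$. Hence $X+S$ is uniform on a set of size
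$$\lambda(J)=\frac{|S^\perp\cap U_J|}{|S\cap U_J|},$$
and therefore $F^2\le\mathbb E\,\lambda(J)^{-1}$.

**Step 3: Complementary erasures.** For every subgroup $U\le V$,
$$|S^\perp\cap U|=\frac{|V|}{|S+U^\perp|}=\frac{|U|\,|S\cap U^\perp|}{|S|}.$$
Since $U_J^\perp=U_{J^c}$, this gives the cleaning identity
$$\lambda(J)\lambda(J^c)=\frac{|V|}{|S|^2}=K^2.$$
Both factors are at least one, so $\lambda(J)^{-1}+\lambda(J^c)^{-1}\le1+K^{-2}$. The sets $J$ and $J^c$ have the same law, and the first bound of the theorem follows.

The identity also gives $\mathbb E\log_d\lambda(J)=\log_dK$. Now $\lambda(J)$ is the order of the image of $S^\perp\cap U_J$ in $S^\perp/S$. Adding one coordinate to $J$ multiplies it by a factor between $1$ and $d^2$. McDiarmid's inequality therefore yields
$$\Pr\big(\lambda(J)\le\sqrt K\big)\le\exp\Big(-\frac{(\log_dK)^2}{8n}\Big),$$
which gives the second bound. ∎
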